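# Path Planning with Side Observations and Switching Costs: When Colonels Can Afford to Change Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated Colonel Blotto (CB) and Hide-and-Seek (HS) games are instances of path planning with side observations (SOPPP): a learner picks a path in a directed acyclic graph (DAG), then sees the losses of its edges and of some others. Existing algorithms may change path at every stage, although redeploying troops or rerouting a patrol is costly. We determine when side observations remove the $T^{2/3}$ regret barrier created by a unit switching cost. The adversary is oblivious and chooses each stage's observation graph from a known family.

Call two paths neighbors if they differ by one detour. If, in every pair of neighbors, one path is sure to see the other, then a new weight-pushing algorithm has regret $\sqrt T\cdot\mathrm{poly}(n,\log(ET))$, where $n$ is the maximum path length and $E$ the number of edges. Otherwise the minimax regret grows as $T^{2/3}$, up to logarithms. In that case, for a fixed observation graph with domination number $\gamma$, it equals $\min\{T,\gamma^{1/3}T^{2/3}\}$ up to $\mathrm{poly}(n,\log(ET))$ factors. For an explicitly listed family, both the algorithm and a test for the condition run in polynomial time. We apply the results to the CB and HS games.

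## 1 Introduction

In a resource allocation game, a player spreads a limited resource over several targets while an opponent works against her. The CB game (troops over battlefields) and the HS game (searches over locations) are standard examples, with uses in security and spectrum access. Vu, Loiseau, Silva and Tran-Thanh (2020) asked how to learn efficiently when these games are repeated. They encoded strategies as paths, described the feedback by the observation graphs of Kocák et al. (2014), and called the resulting model SOPPP. Their algorithm Exp3-OE has regret $\tilde O(n\sqrt{\alpha T\ln P})$. Here $P$ is the number of paths, $n$ their maximum length, and $\alpha$ a bound on the independence numbers of the observation graphs.

Exp3-OE draws a fresh path at every stage. In the applications, each change has a price: troops must move and radios must retune. This price changes the role of feedback. With a unit cost per switch, full information still allows regret of order $\sqrt T$ (Kalai and Vempala 2005). Bandit feedback forces $T^{2/3}$, up to logarithms (Dekel et al. 2014; see Dong and Tan 2024 for combinatorial actions). Side observations, which otherwise improve only the coefficient of $\sqrt T$, can therefore decide the exponent. This raises two questions.

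*(i)* Which instances of SOPPP admit $\sqrt T$ regret with switching costs, and can it be attained efficiently?

*(ii)* What is the minimax regret of the other instances?

These questions have been studied for unstructured actions, that is, for $n=1$ (Feng and Loh 2018; Rangi and Franceschetti 2019; Arora, Marinov and Mohri 2019). Recently, Cesa-Bianchi et al. (2026) characterized the minimax regret of every fixed feedback graph up to logarithms, settling the open case of tournaments. Their theorem is the closest to ours, and we claim nothing new for $n=1$ with a fixed graph.

That case does not settle the problem for paths. Consider two forks in series, and let the upper edge of each fork reveal the lower one. The paths (upper, lower) and (lower, upper) do not see each other, and as a game with four unstructured actions this has regret exponent $2/3$. As a path problem, it turns out to have exponent $1/2$.

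Our **first contribution** is an algorithm, Exp3-SP, with regret $O(n^2\log(ET)\sqrt{T\ln P})$ against an oblivious adversary, switching costs included. It requires a condition $(S)$: whenever two paths differ by one detour, one of them is sure to see the other. As with full information, the bound is only polylogarithmic in the number $E$ of edges. The main new tool is a coupling by two random trees, which reduces the exponentially large path set to $n$ tournaments with at most $E$ vertices each.

Our **second contribution** is a converse for every DAG. If $(S)$ fails, the exponent is $2/3$. This dichotomy covers time-varying observation graphs that are revealed only after the decision, as in the model of Vu et al. For a fixed graph, and for the family of all graphs with independence number at most $\alpha$, we determine the minimax regret at every horizon up to $\mathrm{poly}(n,\log(ET))$ factors. We do not determine the optimal power of $n$.

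Several ingredients come from earlier work. Weight pushing is due to Takimoto and Warmuth (2003), and we batch stages as Arora, Dekel and Tewari (2012) do. Condition $(S)$ is a one-sided form of local observability (Bartók et al. 2014). We offset temporal correlations inside a batch by the elementary identity behind trend following; Gan (2026) also cancels such correlations, for multi-armed bandits. Our lower bounds use the random walk of Dekel et al. (2014), costly informative actions as in Arora, Marinov and Mohri (2019), and a sampling argument adapted from Alon et al. (2015).

Section 2 gives the model, Section 3 the general results, and Section 4 the games. Proofs are in the appendices. We write $[m]=\{1,\dots,m\}$ and $\langle x,y\rangle=\sum_i x(i)y(i)$. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithms.

## 2 SOPPP with Switching Costs: Formulation

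**The model.** Let $G$ be a DAG with source $s$, destination $d$ and edge set $\mathcal E$, with $E=|\mathcal E|$. Parallel edges are allowed. A *path* goes from $s$ to $d$, and every vertex and edge lies on one. The set $\mathcal P$ of paths has size $P\ge2$, and the longest path has $n$ edges.

An *observation graph* $\Gamma$ is a directed graph on $\mathcal E$ containing all self-loops. An arc $e\to e'$ means that $e$ reveals $e'$. Let $\mathbb O_\Gamma(p)$ be the set of edges revealed by some edge of $p$. The learner knows $G$, the horizon $T\ge2$, and a nonempty family $\mathcal G$ of observation graphs.

Before play, the adversary fixes $\ell_t\in[0,1]^{\mathcal E}$ and $\Gamma_t\in\mathcal G$ for all $t$. At stage $t$ the learner chooses a path $\tilde p_t$, then observes $\Gamma_t$ and the losses on $\mathbb O_{\Gamma_t}(\tilde p_t)$. With $L_t(p)=\sum_{e\in p}\ell_t(e)$, her regret is

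$$R_T=\mathbb E\Big[\sum_{t=1}^T L_t(\tilde p_t)+\sum_{t=2}^T\mathbb I\{\tilde p_t\ne\tilde p_{t-1}\}\Big]-\min_{p\in\mathcal P}\sum_{t=1}^T L_t(p).$$

Let $R_T^*$ be its minimax value, and put $\Lambda=\log_2(2ET)$. A set of stages used as a subscript denotes a sum, as in $L_J=\sum_{t\in J}L_t$.

Unlike Vu et al., we must take the adversary to be oblivious. On two parallel edges, an adversary who charges the edge used at the previous stage forces linear regret, even under full information.

**The sight condition.** A path $p$ *sees* $p'$ if $p'\subseteq\mathbb O_\Gamma(p)$ for every $\Gamma\in\mathcal G$. Every path sees itself. Two distinct paths are *neighbors* if they coincide up to a vertex $u$, coincide from a later vertex $v$ onward, and share no vertex strictly between $u$ and $v$.

> **Condition $(S)$.** In every pair of neighbors, at least one path sees the other.

The independence number does not determine whether $(S)$ holds. Take $k$ internally disjoint paths of two edges each. For $i>j$, let the first edge of path $i$ reveal the second edge of path $j$, and let its second edge reveal the first edge of path $j$. Then $(S)$ holds, although $\alpha\ge E/2$. On the other hand, $(S)$ fails for the family of all graphs with $\alpha=1$ (Appendix E).

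## 3 Exp3-SP: An Efficient Algorithm for SOPPP with Switching Costs

Exp3-SP (SP stands for Skeleton and Probe) assumes $(S)$. It keeps edge weights $w(e)>0$ and updates them once per block of $B$ stages. The weights define the path distribution $x(p)\propto\prod_{e\in p}w(e)$, with edge marginals $r(e)=\sum_{p\ni e}x(p)$.

Batching normally leads to $T^{2/3}$ regret because the second moment of a loss estimate contains the square of a block sum. A *probe* earns such a square back, provided it is a squared difference between two paths, one of which sees the other. We therefore need an estimate that is built from these differences alone and is also additive over edges. A *skeleton* provides it.

**Skeletons.** Let $\mathrm{dep}(v)$, the depth of $v$, be the length of the longest route from $s$ to $v$. For $c\in[n]$, define the cut

$$C_c=\{e=(u,v):\mathrm{dep}(u)<c\le\mathrm{dep}(v)\}.$$

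Every path has exactly one edge in each cut. In particular, $\ln P\le n\ln E$.

Let $H(u,v)$ be the sum, over routes from $u$ to $v$, of the product of their weights, with $H(u,u)=1$. For $e=(u,v)$ put

$$\pi(e)=\frac{w(e)H(v,d)}{H(u,d)},\qquad \bar\pi(e)=\frac{H(s,u)w(e)}{H(s,v)}.$$

To draw a skeleton, let each vertex other than $d$ select an outgoing edge according to $\pi$, and each vertex other than $s$ select an incoming edge according to $\bar\pi$. All selections are independent. For an edge $e$, let $p_e$ be the path obtained by following selected incoming edges backward from its tail and selected outgoing edges forward from its head.

**Lemma 3.1.** *The law of $p_e$ is $x$ conditioned on containing $e$. For every skeleton and all distinct $e,f$ in the same cut, $p_e$ and $p_f$ are neighbors.*

Under $(S)$, the paths attached to one cut thus form a tournament, possibly with some arcs in both directions.

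**Tiers.** Fix a skeleton and a cut $C_c$. On this cut define the distribution

$$\mu(e)=\Big(1-\frac1B\Big)r(e)+\frac1{B|C_c|}.$$

Put $U_1=C_c$. For nonempty $U_h$, let $\nu_h=\mu(\cdot\mid U_h)$ and

$$q_h(e)=\nu_h\{f:p_f\text{ sees }p_e\},\qquad U_{h+1}=\{e\in U_h:q_h(e)<1/4\}.$$

If $U_h$ is empty, so are all later sets.

**Lemma 3.2.** *Under $(S)$, we have $U_{K+1}=\emptyset$ for $K=\lfloor\log_2(BE)\rfloor+1$.*

**Probes.** Suppose $a$ sees $a'$, and let $J=\{t_1<\dots<t_\tau\}$ be a set of stages. Put $\delta_i=L_{t_i}(a)-L_{t_i}(a')$ and $D_i=\delta_1+\dots+\delta_i$, with $D_0=0$. Let $\rho$ be a known bound on $|\delta_i|$; unless stated otherwise, $\rho=n$.

The procedure $\mathrm{Probe}(a,a')$ draws $Z$ uniformly from $(0,2\rho\tau]$ and follows one of four equally likely modes.

1. Play $a$ throughout $J$.
2. Play $a'$ throughout $J$.
3. At stage $t_i$, play $a$ if $\rho(i-1)+D_{i-1}<Z$, and $a'$ otherwise.
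4. At stage $t_i$, play $a'$ if $\rho(i-1)<Z$, and $a$ otherwise.

**Lemma 3.3.** *The probe uses only available observations and changes path at most once. Its expected loss on $J$ is at most*

$$\frac{L_J(a)+L_J(a')}2-\frac{(L_J(a)-L_J(a'))^2}{16\rho\tau}+\frac\rho{16}.$$

A *window* of length $\tau$ in a block consists of $\tau$ cyclically consecutive stages with a uniformly random start. It contains each stage with probability $\tau/B$. We pad the last block with zero losses.

> **Algorithm 1: Exp3-SP.**
>
> **Input:** an integer $B\ge2$. Take $K$ as in Lemma 3.2, $\eta=(2^{14}n^3K^2B)^{-1}$ and $w\equiv1$.
>
> For each block $I$, using fresh randomness for every draw:
>
> 1. Draw a skeleton. Draw $c\in[n]$ and $h\in[K]$ uniformly. Compute $\mu$ and the tiers on $C_c$.
> 2. Draw $g\sim\mu$. If $U_h=\emptyset$, play $p_g$ throughout $I$, set $\hat\ell=0$, and go to the next block.
> 3. Draw $f\sim\nu_h$ and a window $J$ of length $\tau=\lceil B\mu(U_h)\rceil$.
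> 4. If $\tau<B$, draw $g'\sim\frac12\mu+\frac12\mu(\cdot\mid C_c\setminus U_h)$ and play $p_{g'}$ on $I\setminus J$.
> 5. On $J$, run $\mathrm{Probe}(p_f,p_g)$ if $p_f$ sees $p_g$, and $\mathrm{Probe}(p_g,p_f)$ otherwise. Let $Y$ indicate mode 1. Let $X$ indicate mode 1 in the first case and mode 2 in the second.
> 6. For each $e\in U_h\setminus U_{h+1}$ such that $p_f$ sees $p_e$, set
> $$\hat M(e)=\frac{4nKB}{\tau q_h(e)}\Big[X\big(L_J(p_e)-L_J(p_f)\big)+Y\big(L_J(p_f)-L_J(p_g)\big)\Big].\tag{1}$$
> Set $\hat M=0$ on the rest of $C_c$.
> 7. For each edge $e$ whose tail $u$ has depth $c-1$, set
> $$\hat\ell(e)=\hat M(e)-\sum_{e'\text{ leaving }u}\pi(e')\hat M(e').\tag{2}$$
> Set $\hat\ell=0$ on all other edges.
> 8. Multiply each $w(e)$ by $\exp(-\eta\hat\ell(e))$.

The learner can evaluate (1). If $X=1$, she played $p_f$ throughout $J$. If $Y=1$, she played throughout $J$ a path that sees both $p_f$ and $p_g$.

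### 3.1 Running Time Efficiency of Exp3-SP

Suppose $\mathcal G$ is given as a list. Weight pushing computes all $H(s,u)$ and $H(u,d)$ in $O(E)$ operations. This gives the skeleton and the marginals $r(e)=H(s,u)w(e)H(v,d)/H(s,d)$. The relation "$p_f$ sees $p_e$" on one cut costs $O(n|\mathcal G|E^2)$ operations, and the tiers cost $O(KE^2)$. Within a block, the learner only accumulates observed losses. The worst-case total is

$$O\big(ET+(n|\mathcal G|+K)E^2\lceil T/B\rceil\big)$$

arithmetic operations, and no optimization oracle is used. Although $(S)$ concerns exponentially many pairs, it can also be checked efficiently (Appendix F).

**Proposition 3.4.** *Given $G$ and the list $\mathcal G$, condition $(S)$ can be decided in polynomial time.*

### 3.2 Performance of Exp3-SP and the Minimax Regret

**Theorem 3.5.** *Assume $(S)$. Exp3-SP makes at most $4\lceil T/B\rceil$ switches. Its expected loss, excluding switching costs, exceeds that of the best path by at most*

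$$2^{14}n^3K^2B\ln P+2n\lceil T/B\rceil.$$

*With $B=\max\{2,\lceil\sqrt{T/\ln P}/(n\Lambda)\rceil\}$, its regret is $R_T=O(n^2\Lambda\sqrt{T\ln P})$.*

The proof is in Appendix C. To state the converse, recall that the *domination number* $\gamma(\Gamma)$ is the least number of edges that together reveal all of $\mathcal E$. Let $\underline\gamma=\max_{\Gamma\in\mathcal G}\gamma(\Gamma)$. Let $\bar\gamma\le E$ be the domination number of the graph formed by the arcs common to all members of $\mathcal G$.

**Theorem 3.6.** *For every $G$, $\mathcal G$ and $T$ as in Section 2, the minimax regret obeys the following bounds.*

| | Lower bound | Upper bound |
|---|---|---|
| $(S)$ holds | $\Omega(\sqrt T)$ | $O\big(n^2\Lambda\sqrt{T\ln P}\big)$ |
| $(S)$ fails | $\Omega\Big(\min\Big\{T,\dfrac{\underline\gamma^{1/3}T^{2/3}}{n\Lambda^{4/3}}\Big\}\Big)$ | $O\big(n(\bar\gamma\ln P)^{1/3}T^{2/3}\big)$ |

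*If $(S)$ fails, we also have $R_T^*=\Omega((T/\log T)^{2/3})$.*

The proof is in Appendices D and E. Skeletons enter the lower bound too: they supply many paths whose union contains no further path.

**Corollary 3.7.** *The following hold up to factors polynomial in $n$ and $\Lambda$, uniformly over all DAGs and horizons.*

*(i) Let $\mathcal G=\{\Gamma\}$. Then $R_T^*$ is $\sqrt T$ if $(S)$ holds, and $\min\{T,\gamma(\Gamma)^{1/3}T^{2/3}\}$ otherwise.*

*(ii) Let $\mathcal G$ consist of all observation graphs with independence number at most $\alpha\in[E]$. Then $R_T^*$ is $\min\{T,\alpha^{1/3}T^{2/3}\}$.*

By (ii), a bound on the independence number alone never gives $\sqrt T$ regret, even when $\alpha=1$. In each pair of neighbors, the *same* path must see the other at every stage.

## 4 Colonel Blotto and Hide-and-Seek Games with Switching Costs

In these games the losses of different edges are linked. Our upper bounds apply unchanged, but lower bounds must be proved within the rules of each game. The adversary is oblivious throughout, and each change of strategy costs one.

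### 4.1 Colonel Blotto Games

The learner allocates $k$ troops to $n$ battlefields, whose values $b_t(i)>0$ sum to one. She loses the value of a battlefield if she is outnumbered there, and half of it in a tie. The opponent's allocations are arbitrary nonnegative integers, with no budget constraint. In the DAG of Vu et al., each edge specifies a battlefield and a number of troops, $E=O(nk^2)$, and $P\le(k+1)^n$.

We let each battlefield have one of two fixed types.

- On a *scouted* battlefield, the learner is told the value and the opponent's allocation after the stage.
- On a *censored* battlefield, she is told the value, but learns the opponent's allocation only if it does not exceed her own.

The win/tie/loss feedback of Vu et al. can be computed from the feedback with all battlefields censored.

### 4.2 Hide-and-Seek Games

The seeker chooses a search $z\in[k]^n$, where $k\ge2$ and $n\le k$. In the *standard game* (condition (C1) of Vu et al.), searches obey the coherence constraint $|z(i+1)-z(i)|\le\kappa$, with $0\le\kappa\le k-1$. Each visit to location $j$ costs $b_t(j)\in[0,1]$, and she observes the costs of the locations she visits.

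We also consider a *sweep game* against a moving hider. The cost $b_t(i,j)\in[0,1]$ now depends on the move $i$ as well as on the location $j$. The seeker only advances, with $z(i+1)-z(i)\in\{0,1\}$. She can look back, so she observes $b_t(i,j)$ for all $j\le z(i)$. There are at least $2^{n-1}$ searches, and two searches that cross do not see each other.

### 4.3 Performance in the Colonel Blotto and Hide-and-Seek Games

**Corollary 4.1.**

*(i) Consider the CB game with $n\ge2$ and $k\ge3$. If at most one battlefield is censored, Exp3-SP has regret $O(n^{5/2}\log(nkT)\sqrt{T\ln k})$. If at least two are censored, and also under win/tie/loss feedback, the minimax regret is $\Omega((T/\log T)^{2/3})$.*

*(ii) In the standard HS game with $n\ge2$ and $\kappa=k-1$, the minimax regret is $O(nk\sqrt{T\ln k}+n^2k^2\ln k)$. If $n=1$ or $\kappa<k-1$, it is $\Omega((T/\log T)^{2/3})$.*

*(iii) In the sweep game, Exp3-SP has regret $O(n^2\log(kT)\sqrt{T(n+\ln k)})$.*

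The proof is in Appendix G. By Theorem 3.6, the exponent $2/3$ is attained in each hard case. In the standard HS game with $n\ge2$, any nontrivial coherence constraint therefore raises the exponent to $2/3$.

## 5 Conclusion

With switching costs and an oblivious adversary, the regret exponent of SOPPP is decided by a local test: every detour must be visible from one of its two sides. When the test is passed, Exp3-SP comes within $\mathrm{poly}(n,\log(ET))$ factors of full-information regret. When it fails, the exponent is $2/3$, and for a fixed graph the domination number gives the coefficient up to factors of the same kind. The optimal dependence on $n$ remains open, as does the coefficient for an arbitrary family of time-varying graphs.

# Appendix

## A Skeletons: Proof of Lemma 3.1

Let $e=(u,v)$. The probabilities $\pi$ telescope along any route from $v$ to $d$. The forward part of $p_e$ therefore equals that route with probability its weight divided by $H(v,d)$. Likewise, the backward part equals a given route with probability its weight divided by $H(s,u)$. The two parts are independent, so $\Pr(p_e=p)=x(p)/r(e)$ for every $p\ni e$.

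Now let $e\ne f$ belong to $C_c$. The paths $p_e$ and $p_f$ are distinct, since each has only one edge in $C_c$. Let $u$ be their last common vertex of depth less than $c$, and $v$ their first common vertex of depth at least $c$. Before $u$ both follow the selected incoming edges, and after $v$ both follow the selected outgoing edges. They thus coincide on these parts. By the choice of $u$ and $v$, they share no vertex in between. ∎

## B Tiers and Probes

**Proof of Lemma 3.2.** This is a weighted form of the classical halving argument for tournaments. Let $\beta=\nu_h(U_{h+1})$. By Lemma 3.1 and $(S)$, for any $e,f$ in the cut, one of $p_e,p_f$ sees the other. Hence

$$\frac\beta4\ge\sum_{e\in U_{h+1}}\nu_h(e)q_h(e)\ge\sum_{e,f\in U_{h+1}}\nu_h(e)\nu_h(f)\,\mathbb I\{p_f\text{ sees }p_e\}\ge\frac{\beta^2}2.$$

Thus $\beta\le1/2$, and $\mu(U_{K+1})\le2^{-K}<1/(BE)$. Every edge of the cut has $\mu$-mass at least $1/(BE)$, so $U_{K+1}$ is empty. ∎

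**Proof of Lemma 3.3.** The sequence $\rho i+D_i$ is nondecreasing and lies in $[0,2\rho\tau]$. In mode 3 the learner starts on $a$, where she observes each $\delta_i$. Once she moves to $a'$ she stays there and needs no further observations. The other modes need no observations. Every mode changes path at most once.

Averaging over the modes, the probability of playing $a'$ at stage $t_i$ is

$$\frac14\Big[0+1+\frac{\rho(i-1)+D_{i-1}}{2\rho\tau}+1-\frac{i-1}{2\tau}\Big]=\frac12+\frac{D_{i-1}}{8\rho\tau}.$$

The expected loss is therefore

$$\frac{L_J(a)+L_J(a')}2-\frac1{8\rho\tau}\sum_i\delta_iD_{i-1}.$$

Finally, $2\sum_i\delta_iD_{i-1}=D_\tau^2-\sum_i\delta_i^2\ge D_\tau^2-\rho^2\tau$. ∎

## C Proof of Theorem 3.5

We use the standard exponential weights inequality in the following form.

**Lemma C.1.** *Consider $N$ actions and $M$ blocks. In each block, let $x(p)$ be proportional to $\exp(-\eta\sum\hat L(p))$, where the sum is over the estimates from earlier blocks. Suppose that in every block $I$, conditionally on the past:*

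*(a) $\eta\hat L(p)\ge-1$ for all $p$;*

*(b) $\mathbb E\hat L(p)-L_I(p)$ does not depend on $p$;*

*(c) $\mathbb E[\text{loss incurred in }I]+\eta\,\mathbb E\langle x,\hat L^2\rangle\le\langle x,L_I\rangle+\psi$.*

*Then the expected total loss exceeds that of any of the $N$ actions by at most $(\ln N)/\eta+M\psi$.*

*Proof.* We have $e^{-z}\le1-z+z^2$ for $z\ge-1$. In one block, the logarithm of the total weight thus increases by at most $-\eta\langle x,\hat L\rangle+\eta^2\langle x,\hat L^2\rangle$. The total weight starts at $N$ and ends at least at the weight of $p$. Summing over blocks,

$$\sum\big(\langle x,\hat L\rangle-\hat L(p)\big)\le\frac{\ln N}\eta+\eta\sum\langle x,\hat L^2\rangle.$$

By (b), the left side has the same expectation as $\sum(\langle x,L_I\rangle-L_I(p))$. Adding (c) over the blocks proves the claim. ∎

We check these hypotheses for $\hat L(p)=\sum_{e\in p}\hat\ell(e)$. Fix a block $I$ and condition on the past. Write $y(e)=L_I(p_e)\in[0,nB]$, and let

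$$\Phi=\mathbb E\big[(L_J(p_f)-L_J(p_g))^2/\tau\big],$$

where the integrand is zero if $U_h=\emptyset$.

**Step 1: range.** The bracket in (1) has absolute value at most $2n\tau$, and $q_h(e)\ge1/4$. Thus $|\hat M|\le32n^2KB$. A path has at most one edge whose tail has depth $c-1$, so $|\hat L|\le64n^2KB\le1/\eta$. This proves (a).

**Step 2: mean.** Condition on the skeleton and on $c$. By Lemma 3.2, each $e\in C_c$ lies in $U_h\setminus U_{h+1}$ for exactly one $h\in[K]$. This $h$ is drawn with probability $1/K$.

Given all the draws that precede the probe, $X$ and $Y$ both have mean $1/4$. The bracket in (1) therefore has mean $\frac14(L_J(p_e)-L_J(p_g))$, which does not involve $f$. Averaging over $f$ cancels $q_h(e)$, and averaging over $J$ contributes $\tau/B$. Hence

$$\mathbb E[\hat M(e)\mid\text{skeleton},c]=n\big(y(e)-\langle\mu,y\rangle\big).$$

Let $V(v)$ be the expected $\ell_I$-loss of the selected forward route from $v$ to $d$. For $e=(u,v)$, the cut $c=\mathrm{dep}(u)+1$ is drawn with probability $1/n$. In (2), both the term $\langle\mu,y\rangle$ and the common backward route from $u$ cancel. It follows that

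$$\mathbb E\hat\ell(e)=\mathbb E\Big[y(e)-\sum_{e'\text{ leaving }u}\pi(e')y(e')\Big]=\ell_I(e)+V(v)-V(u).$$

Summing along a path gives $\mathbb E\hat L(p)=L_I(p)-V(s)$. This proves (b).

**Step 3: second moment.** On the edges leaving a vertex $u$, the marginals $r$ are proportional to $\pi$. Equation (2) subtracts the $\pi$-mean, which can only decrease the second moment. Each path contains at most one edge with $\hat\ell\ne0$. Since $r\le2\mu$ and $\mu(U_h)\le\tau/B$, we obtain

$$\langle x,\hat L^2\rangle=\sum_e r(e)\hat\ell(e)^2\le\sum_{e\in C_c}r(e)\hat M(e)^2\le\frac{2\tau}B\sum_e\nu_h(e)\hat M(e)^2.\tag{3}$$

Write $D_{ef}=L_J(p_e)-L_J(p_f)$. Averaged over the mode, the square of the bracket in (1) is at most $\frac12(D_{ef}^2+D_{fg}^2)$.

Condition on the skeleton, $c$, $h$ and $J$. For independent $e,f\sim\nu_h$ and $g\sim\mu$,

$$\mathbb ED_{ef}^2=2\operatorname{Var}\big(L_J(p_f)\big)\le2\,\mathbb ED_{fg}^2.$$

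The conditional expectation of the right side of (3) is thus at most

$$\frac{2\tau}B\Big(\frac{16nKB}\tau\Big)^2\cdot\frac32\,\mathbb ED_{fg}^2.$$

Consequently,

$$\eta\,\mathbb E\langle x,\hat L^2\rangle\le768\,\eta\,n^2K^2B\,\Phi\le\frac\Phi{16n}.\tag{4}$$

**Step 4: incurred loss.** Condition on the skeleton, $c$ and $h$. If $U_h=\emptyset$, the expected loss is $\langle\mu,y\rangle$. Otherwise apply Lemma 3.3, and consider its first term together with the loss outside $J$.

If $U_h=C_c$, then $J=I$, and this part has expectation $\langle\mu,y\rangle$. If not, put $\nu'=\mu(\cdot\mid C_c\setminus U_h)$. The expectation is then

$$\frac12\langle\mu,y\rangle+\frac12\Big[\frac\tau B\langle\nu_h,y\rangle+\Big(1-\frac\tau B\Big)\langle\nu',y\rangle\Big].$$

Replacing $\tau/B$ by $\mu(U_h)$ turns this into $\langle\mu,y\rangle$ and changes it by at most $n/2$.

Next, $\langle\mu,y\rangle\le\sum_{e\in C_c}r(e)y(e)+n$. By Lemma 3.1, the last sum has expectation $\langle x,L_I\rangle$ over the skeleton. Adding the other two terms of Lemma 3.3 gives

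$$\mathbb E[\text{loss incurred in }I]\le\langle x,L_I\rangle+2n-\frac\Phi{16n}.\tag{5}$$

Equations (4) and (5) prove (c) with $\psi=2n$. Lemma C.1 now gives the stated loss bound.

**Step 5: switches and tuning.** A block has at most one switch at its start, two at the ends of the window, and one within the probe.

Let $\beta=\sqrt{T/\ln P}/(n\Lambda)$. The chosen $B$ is at most $T$, so $K\le\Lambda$. If $\beta\ge1$, then $\beta\le B\le2\beta$, and substitution gives the regret bound. If $\beta<1$, then $R_T\le(n+1)T\le2n^2\Lambda\sqrt{T\ln P}$. ∎

## D A Lemma for the Lower Bounds

Let $m\ge2$ and $1\le\Delta\le m$. An *$(m,\Delta)$-trap* consists of distinct actions $p_1,\dots,p_m$ and a possibly randomized rule that turns any $y\in[0,1/4]^m$ into an admissible move of the adversary. It must have two properties.

- **(T1)** For some constants $A$ and $\theta\in[1/3,1]$, action $p_j$ has expected loss $A+\theta y(j)$. Every other action has expected loss at least $A+\theta/2$.
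- **(T2)** The law of the feedback of $p_j$ depends on $y$ only through $y(j)$. For any other action $p$, it depends only on the coordinates in a fixed set $Q(p)$ of size at most $\Delta$.

**Lemma D.1.** *Let $\lambda=\lfloor\log_2T\rfloor+1$. A game with unit switching costs that contains an $(m,\Delta)$-trap has minimax regret*

$$\Omega\Big(\min\Big\{T,\Big(\frac m{\Delta\lambda^2}\Big)^{1/3}T^{2/3}\Big\}\Big).$$

*Proof.* **The adversary.** Let $\varrho(t)$ be $t$ with its lowest nonzero binary digit set to zero. Put $W_0=0$ and $W_t=W_{\varrho(t)}+\zeta_t$, with independent $\zeta_t\sim N(0,\sigma^2)$. We use two facts from Dekel et al. (2014, Lemma 2): each $W_t$ is a sum of at most $\lambda$ increments, and each stage lies in at most $\lambda$ of the intervals $(\varrho(t),t]$, $t\in[T]$.

Set

$$\sigma^2=\frac{2^{-16}}\lambda,\qquad\varepsilon=2^{-11}\min\Big\{1,\Big(\frac m{\Delta\lambda^2T}\Big)^{1/3}\Big\}.$$

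Draw $\chi$ uniformly from $[m]$, and draw independent $\xi_{t,j}\sim N(0,\sigma^2)$. Let $y_t(j)$ be the projection onto $[0,1/4]$ of

$$\tfrac18+W_t+\xi_{t,j}-\varepsilon\,\mathbb I\{j=\chi\}.$$

At stage $t$, apply the trap's rule to $y_t$ with fresh randomness. This defines a distribution over oblivious adversaries.

**The regret.** Call a stage *external* if the action is none of the $p_j$. Let $N$ count the stages whose action is not $p_\chi$. Let $F$ be the number of switches plus the number of external stages.

Condition on $\chi$, on $W$ and on the action at stage $t$. The variables $\xi_{t,j}$ remain independent Gaussians. By (T1), playing $p_j$ with $j\ne\chi$ costs in expectation at least

$$\frac\varepsilon3\Pr\big(|W_t+\xi_{t,1}|\le1/16\;\big|\;W_t\big)$$

more than playing $p_\chi$. An external stage costs at least $1/12\ge\varepsilon/3+1/16$ more. Chebyshev's inequality gives $\Pr(|W_t+\xi_{t,1}|>1/16)\le256(\lambda+1)\sigma^2\le2^{-7}$. Therefore

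$$\mathbb ER_T\ge\frac1{16}\,\mathbb E[\varepsilon N+F]-\frac{\varepsilon T}{384}.\tag{6}$$

Define a second learner who copies the first until the next action would push the running value of $F$ above $\varepsilon T$. From then on she plays $p_1$. Her counts satisfy $F'\le\varepsilon T+1$ and $\varepsilon N'\le\varepsilon N+F$. It suffices to show that $\mathbb EN'\ge T/4$, since (6) then gives $\mathbb ER_T\ge\varepsilon T/80$.

**The information.** Let $i_t=j$ if the second learner plays $p_j$. Let $i_t=0$ at external stages and at $t=0$. At stage $t$, give her $\tilde W_t=W_t-\varepsilon\mathbb I\{i_t=\chi\}$, together with

- $\xi_{t,i_t}$, if $i_t\ne0$;
- $\xi_{t,j}-\varepsilon\mathbb I\{j=\chi\}$ for every $j\in Q(\tilde p_t)$, if $i_t=0$.

By (T2), her feedback can be simulated from these data without knowing $\chi$. Let $\mathbb P_j$ be the law of the resulting history given $\chi=j$, and let $\mathbb P_0$ be its law when no coordinate is shifted. Under $\mathbb P_j$, given the past and the current action, $\tilde W_t$ is Gaussian with variance $\sigma^2$ and mean

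$$\tilde W_{\varrho(t)}-\varepsilon\big(\mathbb I\{i_t=j\}-\mathbb I\{i_{\varrho(t)}=j\}\big).$$

The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\varepsilon^2}{2\sigma^2}\,\mathbb E_0\sum_t\Big(\big|\mathbb I\{i_t=j\}-\mathbb I\{i_{\varrho(t)}=j\}\big|+\mathbb I\{i_t=0,\ j\in Q(\tilde p_t)\}\Big).$$

If $i_t\ne i_{\varrho(t)}$, the index changes somewhere in $(\varrho(t),t]$. Each change accounts for at most $\lambda$ such stages $t$, and the number of changes is at most one more than the number of switches. Summed over $j$, the sum inside the expectation is thus at most $2\lambda\Delta(F'+1)$. Hence

$$\frac1m\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le2^{16}\,\frac{\Delta\lambda^2}m\,(\varepsilon^3T+2\varepsilon^2)\le2^{16}(2^{-33}+2^{-21})\le\frac18.$$

The middle step uses $\Delta\le m$ and $\lambda\le T$.

Under $\mathbb P_0$, the numbers of plays of $p_1,\dots,p_m$ sum to at most $T$. Pinsker's and Jensen's inequalities now give $\mathbb E[T-N']\le T/m+T/4\le3T/4$. ∎

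## E Proof of Theorem 3.6 and Corollary 3.7

**Case 1: $(S)$ holds.** The upper bound is Theorem 3.5.

For the lower bound, some cut has two edges because $P\ge2$. By Lemma 3.1 there is a pair of neighbors. The union of two neighbors contains no third path. Choose on each of them an edge that is not on the other, and give these two edges independent fair $\{0,1\}$ losses at every stage. Give loss 0 to the rest of the union and loss 1 to all other edges. The learner's expected loss is at least $T/2$, while the better of the two neighbors has expected loss $T/2-\Omega(\sqrt T)$.

**Case 2: $(S)$ fails.**

*A trap with two paths.* Take neighbors $p_1,p_2$, neither of which sees the other. For $j=1,2$, there are an edge $e_j\in p_j$ and a graph $\Gamma^j\in\mathcal G$ with $e_j\notin\mathbb O_{\Gamma^j}(p_{3-j})$. Because of the self-loops, $e_j\notin p_{3-j}$.

Given $y$, draw $j\in\{1,2\}$ uniformly and use the graph $\Gamma^j$. Put loss $y(j)$ on $e_j$, loss 0 on the rest of $p_1\cup p_2$, and loss 1 elsewhere. Then $p_j$ has expected loss $y(j)/2$, and its feedback never involves $y(3-j)$. Every other path has loss at least 1. This is a $(2,2)$-trap, and Lemma D.1 gives $R_T^*=\Omega((T/\log T)^{2/3})$.

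*A larger trap.* Fix $\Gamma\in\mathcal G$ with $\gamma(\Gamma)=\underline\gamma$, and let $\gamma^*$ be its fractional domination number. The greedy covering bound (Lovász 1975) states that $\underline\gamma\le(1+\ln E)\gamma^*$. We construct a trap with

$$\frac m\Delta\ge\frac{\gamma^*}{16n^3\log_2E}.\tag{7}$$

If $\gamma^*<16n^2$, the preceding trap suffices. Assume now that $\gamma^*\ge16n^2$.

By linear programming duality, there are weights $\omega(e)\in[0,1]$ with sum $\gamma^*$ such that each edge reveals total weight at most 1. Each path then reveals weight at most $n$. The $n$ cuts cover $\mathcal E$, so some cut $C_c$ has weight at least $\gamma^*/n$.

Fix any skeleton. Sample each $e\in C_c$ independently with probability $\omega(e)/(2n)$. Keep a sampled edge $e$ if $\mathbb O_\Gamma(p_e)$ contains no other sampled edge. By a union bound, a sampled edge is kept with probability at least $1/2$. The expected number of kept edges is therefore at least $\gamma^*/(4n^2)$.

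The sampling probabilities of the edges revealed by one edge sum to at most $1/2$. So that edge reveals $i$ or more sampled edges with probability at most $2^{-i}$. Taking $i=\lceil2\log_2E\rceil$ shows that, except with probability $1/E$, every edge reveals at most $2\log_2E$ sampled edges. At most $E$ edges are ever kept. Hence some outcome has this property and keeps edges $e_1,\dots,e_m$ with

$$m\ge\frac{\gamma^*}{4n^2}-1\ge\frac{\gamma^*}{8n^2}\ge2.$$

Put $p_j=p_{e_j}$. In the union of these paths, a vertex of depth less than $c$ has at most one incoming edge, and a vertex of depth at least $c$ has at most one outgoing edge. A path in the union is thus determined by its edge in $C_c$, and so is one of the $p_j$.

Use the graph $\Gamma$. Put loss $y(j)$ on each $e_j$, loss 0 on the rest of the union, and loss 1 elsewhere. Path $p_j$ reveals no $e_{j'}$ with $j'\ne j$, and any path reveals at most $2n\log_2E$ of these edges. This is a trap with $\Delta=\min\{m,2n\log_2E\}$, which proves (7).

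Each of $1+\ln E$, $\log_2E$ and $\lambda$ is at most $\Lambda$. So (7) gives $m/(\Delta\lambda^2)\ge\underline\gamma/(16n^3\Lambda^4)$, and Lemma D.1 yields the lower bound in the table.

*The upper bound.* This is a standard batching argument. If $T<\bar\gamma\ln P$, any constant path meets the bound, since its regret is at most $nT$. Otherwise put

$$B=\big\lceil(\bar\gamma^2T/\ln P)^{1/3}\big\rceil\ge\bar\gamma,\qquad M=\lceil T/B\rceil=O(T/B).$$

Choose paths $a_1,\dots,a_{\bar\gamma}$ through a dominating set of the common graph. Assign each edge to one $a_i$ that always reveals it.

In each block, draw $p\sim x$ and play it, except on a window of length $\bar\gamma$. On the window, play $a_1,\dots,a_{\bar\gamma}$ in cyclic order. The stage $t_i$ at which $a_i$ is played is uniform in the block. For $e$ assigned to $a_i$, set $\hat\ell(e)=B\ell_{t_i}(e)$.

Then $\hat L$ is unbiased and lies in $[0,nB]$. Lemma C.1 applies with $\psi=n\bar\gamma+\eta n^2B^2$, and a block has at most $\bar\gamma+2$ switches. Optimizing $\eta$ gives

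$$R_T\le2nB\sqrt{M\ln P}+O(n\bar\gamma M)=O\big(n(\bar\gamma\ln P)^{1/3}T^{2/3}\big).$$

A greedy dominating set makes this algorithm polynomial-time, at the price of a factor $1+\ln E$ in $\bar\gamma$. ∎

**Proof of Corollary 3.7.** For (i), use $\underline\gamma=\bar\gamma=\gamma(\Gamma)$, $\ln P\le n\ln E$ and $R_T^*\le nT$.

For the lower bound in (ii), the family contains, for each path, a transitive tournament in which the edges of that path reveal only one another. So no path sees another, and $(S)$ fails. The family also contains a disjoint union of $\alpha$ cliques, so $\underline\gamma\ge\alpha$. Theorem 3.6 applies.

For the upper bound in (ii), we may assume $T\ge\alpha$. Use $M=\lceil T/B\rceil$ blocks of length $B=\lceil(T/\alpha)^{1/3}\rceil$. In each block, play the path proposed by Exp3-OE, and return to it the feedback of one uniformly random stage. Exp3-OE has regret $\tilde O(n\sqrt{\alpha M\ln P})$ over $M$ stages (Vu et al. 2020). The sampled stage is independent of the proposed path, so

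$$R_T\le B\cdot\tilde O\big(n\sqrt{\alpha M\ln P}\big)+M=\tilde O\big(n\sqrt{\ln P}\,\alpha^{1/3}T^{2/3}\big).\qquad∎$$

## F Proof of Proposition 3.4

Condition $(S)$ fails exactly when there are edges $e_1,e_2$, graphs $\Gamma^1,\Gamma^2\in\mathcal G$ and neighbors $p_1\ni e_1$, $p_2\ni e_2$ with the following property: for $j=1,2$, the path $p_{3-j}$ avoids every edge that reveals $e_j$ in $\Gamma^j$. We enumerate the $E^2|\mathcal G|^2$ choices of edges and graphs.

Encode a path by its edges $(f_1,\dots,f_n)$ in the cuts. If the head of $f_c$ has depth greater than $c$, then $f_{c+1}=f_c$. Otherwise $f_{c+1}$ is an edge leaving that head.

Two encoded paths are neighbors exactly when

- the set $\{c:f_c\ne f'_c\}$ is a nonempty interval, and
- they share no vertex of depth $c$ whenever both $c$ and $c+1$ lie in that interval.

These requirements, and the requirements to contain or avoid given edges, can be checked by scanning the pairs $(f_c,f'_c)$ with a constant number of extra bits. The existence of $p_1,p_2$ is therefore a reachability problem on $O(nE^2)$ states. ∎

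## G Proof of Corollary 4.1

**(i)** On a scouted battlefield, any edge reveals all edges of that battlefield. On a censored one, an edge with $z$ troops reveals those with at most $z$ troops. Suppose at most one battlefield is censored. Of any two allocations, the one with at least as many troops there sees the other. So $(S)$ holds, and Theorem 3.5 applies.

Now suppose battlefields 1 and 2 are censored. Give each of them value $\theta$, where $\theta=1/2$ if $n=2$ and $\theta=1/3$ otherwise. Split the remaining value equally among the other battlefields. On battlefield $j\in\{1,2\}$, the opponent places $k+1$ troops with probability $y(j)$ and $k-1$ otherwise. She places $k+1$ troops on every other battlefield.

Let $p_j$ put all $k$ troops on battlefield $j$. Its expected loss is $1-\theta+\theta y(j)$, and its feedback depends only on $y(j)$. Any other allocation wins nowhere. It ties at most once, since $2(k-1)>k$, so its loss is at least $1-\theta/2$. This is a $(2,2)$-trap, and Lemma D.1 applies. The bound persists under the less informative win/tie/loss feedback.

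**(ii)** Suppose $n=1$ or $\kappa<k-1$. Give locations 1 and $k$ the costs $y(1)/n$ and $y(2)/n$, and give all others cost 1. Apart from $(1,\dots,1)$ and $(k,\dots,k)$, every feasible search visits a location of cost 1. This is again a $(2,2)$-trap.

Suppose instead that $n\ge2$ and $\kappa=k-1$. Some constant search is optimal, so we run exponential weights $x$ on the $k$ constant searches. In each block $I$, draw $j$ uniformly from $[k]$, draw $g\sim x$, and draw a window $J$ of length $\tau_j=\lceil Bx(j)\rceil$. Let $a=(j,g,\dots,g)$ and $a'=(g,\dots,g)$. The search $a$ observes the loss of $a'$, and their losses differ by at most 1. Run $\mathrm{Probe}(a,a')$ on $J$ with $\rho=1$, and play $a'$ on the rest of the block.

Put $D=b_J(j)-b_J(g)$ and $\Phi=\mathbb E[D^2/\tau_j]$. In mode 1, set $\hat L(j)=4nkBD/\tau_j$. All other estimates are zero. Then $|\hat L|\le4nkB$, and for every location $i$,

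$$\mathbb E\hat L(i)=n\big(b_I(i)-\langle x,b_I\rangle\big).$$

Since $x(j)\le\tau_j/B$, we also have $\mathbb E\langle x,\hat L^2\rangle\le4n^2k^2B\,\Phi$. Since $|\tau_i/B-x(i)|\le1/B$,

$$\mathbb ED=\frac1k\sum_i\frac{\tau_i}B\big(b_I(i)-\langle x,b_I\rangle\big)\le1.$$

By Lemma 3.3, the expected loss of the block is at most $n\langle x,b_I\rangle+1-\Phi/16$. Lemma C.1 thus applies with $\eta=(64n^2k^2B)^{-1}$ and $\psi=1$. Including four switches per block,

$$R_T\le64n^2k^2B\ln k+5\lceil T/B\rceil.$$

Taking $B=\lceil\sqrt{T/\ln k}/(nk)\rceil$ gives the claim.

**(iii)** Use the DAG with a vertex $(i,j)$ for each move and location. Each edge entering $(i,j)$ carries the loss $b_t(i,j)$ and reveals all edges entering $(i,j')$ for $j'\le j$. The edges entering $d$ have loss zero and count as always revealed.

Two neighboring searches $z,z'$ differ exactly on an interval of moves. The integer $z(i)-z'(i)$ changes by at most one per move, so its sign is constant on that interval. The search that is ahead therefore sees the other, and $(S)$ holds. Theorem 3.5 applies with path length $n+1$, $E=O(nk)$ and $P\le k2^{n-1}$. ∎
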